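# A Nearly Linear-Time Solver with Error Bounds for the Conductivity Problem on Polygonal Subdivisions of the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for layer potentials have a cost proportional to the size of a discretization, which grows as interfaces crowd together. Their analysis also leaves open the cost of solving the resulting equations. We bound the cost of the complete solve for the planar Laplace transmission problem with straight interfaces. Consider any subdivision with $n$ edges and $b$-bit vertices, with a scalar conductivity in $[1,2^b]$ and an affine forcing with coefficients at most $2^b$ on each bounded face. We compute the potential at $n_T$ arbitrary targets, with error at most $2^{-b}$, in $O((n+n_T)b^C)$ expected operations of exact real arithmetic, where $C$ is an absolute constant. No further condition is placed on gaps, angles, junctions, or the number of closely packed layers. By comparison, a piecewise polynomial representation of the solution on the edges can require $\Omega(n^2)$ coefficients. The method uses local expansions that cross any number of interfaces, and converts them to difference stencils with nonnegative weights.

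## 1. Introduction

Integral equation methods aim to solve a boundary value problem at a cost comparable to that of describing its boundary. We study whether this is possible for the conductivity problem in the plane. Let $\Gamma$ consist of $n$ line segments that meet only at common endpoints, and call the components of $\mathbb R^2\setminus\Gamma$ *faces*. We seek the weak solution of

$$\operatorname{div}(a\nabla u+F)=0\ \text{ in }\mathbb R^2,\qquad \nabla u\in L^2,\qquad u(z)\to0\ \ (z\to\infty).\tag{1}$$

For an integer $b\ge2$, we call (1) a *$b$-bit problem* if:

- the vertices of $\Gamma$ lie in $[-1,1]^2\cap 2^{-b}\mathbb Z^2$;
- $a$ is a scalar constant on each face, with $1\le a\le\kappa:=2^b$;
- the vector field $F$ is affine on each face, has coefficients of modulus at most $2^b$, and vanishes on the unbounded face.

Suppose that $F$ is piecewise constant and $u=\mathcal S\mu$ is written as a single layer potential. On an edge whose normal $\hat n$ points to the side marked $+$, problem (1) becomes

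$$-\frac\mu2+\frac{a_+-a_-}{a_++a_-}\,\mathcal S'\mu=\frac{(F_--F_+)\cdot\hat n}{a_++a_-}.\tag{2}$$

The exterior Neumann equation is the limiting case $a_-/a_+\to0$.

Quadrature by Expansion (QBX) [12] evaluates such operators by means of local expansions in disks that avoid the boundary. Rachh, Klöckner and O'Neil [15] coupled it to the Fast Multipole Method. Wala and Klöckner [20, 21] obtained error bounds for a modified coupling, in which each expansion is a target with an extent and obeys a confinement rule. Their linear cost bound [20] concerns one application of the operator on a smooth curve. It counts the unknowns after the curve has been refined until no disk is obstructed, and it assumes that a disk has boundedly many nearby sources on average. Refinement, crowding and the iteration count thus remain as possible sources of superlinear cost. Recent stability results for QBX [22] concern a fixed boundary.

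There are effective practical solvers for (2), for example [5, 9], but we know of no nearly linear worst-case bound for them. Finite element systems on shape-regular meshes can be solved in time nearly linear in the size of the mesh [4], which may be far larger than $n$. The closest result to ours is due to Bishop [3], who computes the conformal map of any simple $n$-gon to accuracy $\varepsilon$ in $O(n\log\frac1\varepsilon\log\log\frac1\varepsilon)$ operations. That theorem concerns a single simply connected region, so neighboring thin layers do not interact.

We prove that **every $b$-bit problem can be solved at $n_T$ targets, with error at most $2^{-b}$, in $O((n+n_T)b^C)$ expected operations** (Theorem 15). Accuracy, contrast and the smallest gap therefore enter only through powers of their logarithms. To our knowledge, no such bound was known even for two materials of fixed contrast. The same bound follows for the exterior Neumann problem on any number of disjoint polygons, with edgewise constant data and targets at least $2^{-b}$ from the boundary (Corollary 16).

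As in [3], we count exact operations on real numbers: arithmetic, comparisons and elementary functions. Randomness is used only in a sparse linear solver, whose output is checked. The exponent $C$ given by the proof is large, and we make no claim of practical efficiency.

The error has three parts,

$$|\text{error}|\le|\text{far-field cutoff error}|+|\text{accumulated stencil error}|+|\text{solver error}|,\tag{3}$$

and most of the work concerns the second.

Several ingredients have precedents. Tangential regularity in laminates goes back to [6], with later work on composites in [8, 13] and adapted finite elements in [2]. The product of mass and resistance used below comes from the theory of strings [10]. Difference schemes built from exact local solutions appear in [19], and positive stencils are found by linear programming in [17]. Our averaging formulas were suggested by the discretization of Brownian motion by Lyons and Sullivan [14]. We use persistent search trees [16] and M-matrix solvers [1, 7] as existing tools.

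## 2. Overview and Motivation

### 2.1. The Cost of Discretizing Each Interface

Faster quadrature or better preconditioning of a conventional discretization would not give the result. Merely storing the solution edge by edge can be too expensive.

**Proposition 1.** *There are $b$-bit problems with arbitrarily large $n$, $b=O(\log n)$ and $a\in\{1,2\}$ for which every edgewise piecewise polynomial approximation of $u|_\Gamma$ with error $2^{-b}$ has $\Omega(n^2)$ coefficients.*

*Proof.* Let $N$ be a large power of two and $b=40\log_2N$. For $0<j<N$, put $F=(0,(-1)^j)$ on the square of side $N^{-3}$ centered at $(j/N,0)$. Put $a=2$ on the rectangles

$$[0,1]\times[N^{-2}+2iN^{-40},\,N^{-2}+(2i+1)N^{-40}],\qquad 0\le i<N.$$

Elsewhere let $a=1$ and $F=0$. The solution for $a\equiv1$ is

$$u_0(z)=-\frac1{2\pi}\int\frac{F(y)\cdot(z-y)}{|z-y|^2}\,dy.$$

At a point of a rectangle with abscissa $j/N$, square $j$ contributes a term of order $N^{-4}$ and sign $(-1)^{j+1}$. The other squares contribute $O(N^{-6})$.

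The difference $u-u_0$ solves (1) with forcing $(a-1)\nabla u_0$, which is $O(1)$ and is supported on a set of area $N^{-39}$. Lemma 2(a) below gives $u-u_0=O(N^{-9})$. An approximation must therefore change sign at least $N-2$ times on each of the $2N$ long edges. This requires at least $N-1$ coefficients per edge, while $n\le8N$. ∎

### 2.2. Expansions That Cross the Interfaces

Away from the vertices, nearby edges are almost parallel. A polynomial solution on one side of a straight edge continues, through the transmission conditions, to a polynomial solution of the same degree on the other side. A single set of coefficients can thus describe a solution across any number of layers. The continuation maps are small matrices whose products can be stored in a search tree.

The truncation error cannot be controlled by Euclidean distance alone, since a thin region of high contrast may contain many almost independent channels. We measure a segment $\sigma$ instead by

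$$w(\sigma)=\Big(\int_\sigma a\int_\sigma a^{-1}\Big)^{1/2}.\tag{4}$$

Then $|\sigma|\le w(\sigma)\le\sqrt\kappa\,|\sigma|$, and $w(\sigma)=|\sigma|$ if $a$ is constant on $\sigma$. By the Cauchy–Schwarz inequality, $w$ is *superadditive* under concatenation. A segment with $w=s$ is a *cell of scale $s$*.

Our counterpart of the confinement rule in [20] requires a margin of many cells between an expansion and every vertex. This gives exponential accuracy uniformly in the number of layers. It also allows each expansion to be charged to a corner of a triangle in a triangulation, with only $b^{O(1)}$ charges per corner.

### 2.3. From Expansions to a Linear System

Each expansion region carries a set of check points. We show that a value of $u$ near its center is, to exponential accuracy, a convex combination of the values at the check points plus a known number. Each check point is in turn assigned to an expansion region. The resulting matrix is a sparse M-matrix. Such a system can be solved at a cost that depends only on the logarithm of its condition number, so a crude stability bound is enough.

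## 3. Analysis of Local Expansions in Layered Media

### 3.1. Analytical Preliminaries

Let $L=C_*b$, where $C_*$ is a sufficiently large absolute integer, and put

$$k=L^2,\qquad p=L^4,\qquad K=L^8.$$

The letters $C$ and $c$ denote positive absolute constants that do not depend on $C_*$. We write $\Lambda$ for a bound of the form $2^{CL}$ and $\eta$ for one of the form $2^{-cL^2}$. All of these may change between occurrences. In particular, $\Lambda\eta$ is again of the form $\eta$.

A function *has forcing $F$* if it satisfies the differential equation in (1). It is *$a$-harmonic* if it has forcing zero.

**Lemma 2.**

*(a) If $u\in H^1_0(B(z,r))$ has forcing $F$, then $\sup|u|\le Cr^{1/2}\|F\|_{L^4}\le Cr\sup|F|$. If $a$ is constant and $F=0$ outside $B(0,2)$, then the solution of (1) satisfies $|u(z)|\le C\|F\|_{L^4}/(1+|z|)$.*

*(b) If $g\ge0$ is continuous and $\operatorname{div}(a\nabla g)\ge0$ in $B(z,r)$, then $g(z)\le C\sqrt\kappa\,r^{-1}\|g\|_{L^2(B(z,r))}$.*

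*(c) If $h$ is $a$-harmonic in $B(z,r)$, its oscillation on $B(z,r/2)$ is at most $C\|\nabla h\|_{L^2(B(z,r))}$.*

*Proof.* The first claim is Stampacchia's estimate [18]. It rests on the inequality $\int_{u>l}|\nabla u|^2\le\int_{u>l}|F|^2$, which does not involve $\kappa$. For the second claim, $\|\nabla u\|_{L^2}\le\|F\|_{L^2}$, and the Fourier series of $u$ outside $B(0,2)$ gives the bound for $|z|\ge3$. Inside $B(0,3)$, use the first claim and the maximum principle.

For (b), the maximum principle bounds $g(z)$ by the mean of $g$ on a surrounding circle plus its variation along that circle. Average over radii in $(r/4,r/2)$ and apply Caccioppoli's inequality. For (c), bound the oscillation by the variation along a circle and average over radii in $(r/2,r)$. ∎

### 3.2. Stacks and Their Expansions

**Definition 1 (Stack).** Let $t_{-K}<\dots<t_0=0<\dots<t_K$ and $Q_i=[-i,i]\times[t_{-i},t_i]$. A *stack* with center $\zeta$ and scale $s$ is a map

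$$\Phi(x,t)=\zeta+s\,(x,\ t+\beta(t)x),\qquad (x,t)\in Q_K,$$

with the following properties.

1. $\beta$ is continuous and piecewise linear, with $|\beta|\le2$ and $|\beta'|\le1/(2K)$.
2. $a\circ\Phi=a(t)$ is constant on each of finitely many $t$-intervals, called *layers*.
3. $\int_Ia\,dt\int_Ia^{-1}dt=1$ on each *cell* $I=[t_i,t_{i+1}]$.

We require $|\zeta|,s,s^{-1}\le\Lambda$, and also allow the two coordinate axes to be exchanged. A *leaf* is a segment $t=\text{const}$. The *core* is $Q_{40}$, and the *check points* are

$$Y=\{(x,t_i):\ |i|\le k,\ |x|\le k,\ 2px\in\mathbb Z\}.$$

A forcing is *admissible* if on each layer it is affine in $z$ with coefficients at most $\Lambda$.

We identify points with their images under $\Phi$. The factor $J=1+\beta'x$ lies in $[\frac12,\frac32]$. The differential of $\Phi/s$ and its inverse are bounded by absolute constants, and $|dt|\le5|dz|/s$ along any path. Each cell has length between $\kappa^{-1/2}$ and $1$.

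There is consequently a *steep cutoff*, equal to $1$ on $Q_i$ and supported in $Q_{i+1}$, with $\chi_x^2+\chi_t^2\le2\kappa$. The next cutoff avoids the factor $\kappa$.

**Lemma 3 (Gradual cutoff).** *For integers $q\ge1$ with $i+q\le K$, there is a Lipschitz function $0\le\chi\le1$, equal to $1$ on $Q_i$ and supported in $Q_{i+q}$, such that $|\chi_x|\le1/q$ and*

$$\int a\chi_t^2g^2\le\frac2{q^2}\int_{Q_{i+q}}a\,(g^2+g_t^2)\qquad(g\in H^1).$$

*Proof.* Take a product of functions of $x$ and of $t$. On each of the $2q$ transition cells $I$, put $m=\int_Ia$ and give the second factor slope $\pm m/(qa)$. Since $\int_Ia^{-1}=1/m$, this factor changes by $1/q$ on $I$, and $\int_Ia\chi_t^2\le m/q^2$. For almost every $x$,

$$m\sup_Ig^2\le2\int_Iag^2+2m\Big(\int_I|g_t|\Big)^2\le2\int_Ia\,(g^2+g_t^2).$$

Sum over the cells and integrate in $x$. ∎

If $u$ has forcing $F$ on a stack, it has a stream function $\psi$ with

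$$a\nabla u+F=(\partial_2\psi,-\partial_1\psi).\tag{5}$$

Put $U=(u,\psi)^T$. Since $\partial_x=s(\partial_1+\beta\partial_2)$ and $\partial_t=sJ\partial_2$, equation (5) is equivalent to

$$U_t=JMU_x+f,\qquad M=\frac{\beta I+A}{1+\beta^2},\qquad A=\begin{pmatrix}0&-1/a\\a&0\end{pmatrix},\tag{6}$$

where $f=sJ(1+\beta^2)^{-1}(I-\beta A)(-F_2/a,F_1)^T$. For admissible $F$, the term $f$ is a polynomial of degree at most two in $x$, with coefficients at most $\Lambda$.

The coefficients of the equation are smooth in $x$, uniformly in $t$. Difference quotients therefore show that each $V=\partial_x^jU$ belongs to $H^1_{\rm loc}$. It satisfies

$$V_t=M(JV_x+j\beta'V)+\partial_x^jf.\tag{7}$$

**Definition 2 (Expansion).** An *expansion* is a solution of (6) of the form

$$P(x,t)=\sum_{j=0}^pP_j(t)\frac{(x/k)^j}{j!}.$$

Its first component is its *potential*. Its norm is given by $\|P\|^2=\sum_{|i|\le k}\sum_{j\le p}|P_j(t_i)|^2$.

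By (7), $P$ is an expansion precisely when

$$P_j'=M\big(P_{j+1}/k+j\beta'P_j\big)+k^j\partial_x^jf(0,t)\quad(0\le j\le p),\qquad P_{p+1}=0.\tag{8}$$

The expansions with a given forcing thus form an affine space of dimension $2p+2$, whatever the number of layers.

### 3.3. Error Estimates for Truncation

**Lemma 4 (Derivatives along the leaves).** *Let $u$ have admissible forcing and satisfy $|u|\le\Lambda$ on $Q_K$. For a suitable additive constant in $\psi$, the functions $U_j=k^j\partial_x^jU$ satisfy*

$$\sup_{Q_k}|U_j|\le\Lambda2^{-j}\qquad(0\le j\le p+1).$$

*Proof.* Write $|V|_a^2=aV_1^2+V_2^2/a$ and $E_j(i)=\int_{Q_i}|\partial_x^jU|_a^2$. Direct calculation gives

$$|MV|_a\le|V|_a,\qquad\det(V,MV)\ge\tfrac15|V|_a^2,\qquad|\det(V,V')|\le|V|_a|V'|_a.$$

Let $V=\partial_x^jU$ with $j\le p+3$, and put $\gamma=(p+3)/(2K)$. For a cutoff $\chi$, integration by parts gives

$$\int\chi^2\det(V_x,V_t)=2\int\chi V_1\,(\chi_t\,\partial_xV_2-\chi_x\,\partial_tV_2).$$

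Substitute (7) on both sides and apply Young's inequality to obtain

$$\int\chi^2|V_x|_a^2\le C\int\Big[(\gamma^2\chi^2+\chi_x^2)|V|_a^2+a\chi_t^2V_1^2+\chi^2|\partial_x^jf|_a^2\Big].\tag{9}$$

Caccioppoli's inequality for $u$ and Poincaré's inequality for $\psi$ give $E_0(K-1)\le\Lambda$. Three applications of (9) with steep cutoffs give $E_j(K-4)\le\Lambda$ for $j\le3$.

For $j\ge3$ the forcing term vanishes. The steep cutoff then yields

$$E_{j+1}(i)\le C\kappa E_j(i+1).\tag{10}$$

By (7), $|V_t|_a\le C(|V_x|_a+|V|_a)$. If $q\le1/\gamma$, the gradual cutoff therefore yields

$$E_{j+1}(i)\le C_1q^{-2}\big(E_j(i+q)+E_{j+1}(i+q)\big).\tag{11}$$

Choose $q=\lceil4\sqrt{C_1}\,k\rceil$, so that $\vartheta=C_1q^{-2}\le1/(16k^2)$. Apply (11) $L$ times and then (10) once. This gives

$$E_{j+1}(i)\le(2\vartheta+C\kappa\vartheta^L)E_j(i+Lq+1)\le(2k)^{-2}E_j(i+Lq+1).$$

Since $k+p(Lq+1)\le CL^7\le K-4$, we conclude that $\|U_j\|_{L^2(Q_k)}\le\Lambda2^{-j}$ for $j\le p+3$.

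By (7), the same bound holds for $\partial_xU_j$, $\partial_tU_j$ and $\partial_x\partial_tU_j$ when $j\le p+1$. On a rectangle with sides between $1/\Lambda$ and $\Lambda$, these four $L^2$ norms control the supremum up to a factor $\Lambda$. ∎

**Lemma 5 (Truncation error).** *Under the hypotheses of Lemma 4, there is an expansion $P$ with the same forcing and $\|P\|\le\Lambda$ whose potential differs from $u$ by at most $2^{-p/2}$ on $Q_k$. Moreover, every expansion $H$ with zero forcing satisfies $\sup_{Q_k}|H|\le\Lambda\|H\|$.*

*Proof.* Consider a cell $I$ and put $m=\int_Ia$. Then $1\le m\le\kappa$, because $m^2=\int_Ia\big/\int_Ia^{-1}$. In the norm $(mV_1^2+V_2^2/m)^{1/2}$,

$$\int_I\|M\|\,dt\le\int_I\Big(2+\frac ma+\frac am\Big)dt\le4.$$

Also $1/k+p|\beta'|\le1$. By Gronwall's inequality, the homogeneous system (8) amplifies $\max_j|P_j|$ by at most $e^4\kappa$ within a cell. This proves the second claim.

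For the first claim, solve (8) with $P_j(0)=U_j(0,0)$. The functions $U_j(0,t)$ satisfy the same system, apart from the term $MU_{p+1}(0,t)/k$ in the last equation. Hence, on $[t_{-k},t_k]$,

$$\max_{j\le p}|P_j(t)-U_j(0,t)|\le(e^4\kappa)^k\Lambda2^{-p}\le2^{CL^3-L^4}.$$

By Lemma 4, the Taylor remainder of $U$ in $x$ is at most $\Lambda2^{-p}$ on $Q_k$. Both assertions about $P$ follow. ∎

### 3.4. Stencils with Nonnegative Weights

**Lemma 6 (Maximum principle on the check points).** *Let $g$ be the potential of an expansion, and suppose that $\operatorname{div}(a\nabla g)\ge1$ in the variable $z$. Then every $z$ in the core satisfies*

$$\max_Yg\ \ge\ g(z)+c\,s^2\kappa^{-3}-\eta\sup_{Q_k}|g|.$$

*Proof.* Let $G=(g-\max_Yg)_+$, which is a subsolution. On a leaf $t=t_i$ of $Q_k$, the function $g$ is a polynomial of degree at most $p$. The set where $G>0$ on this leaf has at most $p$ components, each lying between consecutive check points. Its total length is thus at most $\frac12$.

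Let $X\subset[-k,k]$ be a unit interval, and let $I$ be a cell of $Q_k$. For at least half of the points $x_0\in X$, the function $G(x_0,\cdot)$ vanishes at an end of $I$. For these points, $\int_IaG^2\le\int_IaG_t^2$. In addition,

$$G(x,t)^2\le2G(x_0,t)^2+2\int_XG_x^2\qquad(x\in X).$$

Multiply by $a(t)$, integrate, and average over the points $x_0$. Summing over $X$ and $I$ gives

$$\int_{Q_i}aG^2\le4D(i),\qquad D(i):=\int_{Q_i}a\,(G_x^2+G_t^2)\qquad(i\le k).\tag{12}$$

Caccioppoli's inequality reads $\int\chi^2a(G_x^2+G_t^2)\le C\int aG^2(\chi_x^2+\chi_t^2)$. With Lemma 3 and (12), it gives $D(i)\le Cq^{-2}D(i+q)$. Choose an absolute constant $q$ for which this factor is at most $\frac12$. The steep cutoff gives $D(k-1)\le\Lambda\sup|g|^2$, so iteration yields $D(41)\le\eta\sup|g|^2$.

Put $\rho=s/(10\sqrt\kappa)$. Then $B(z,2\rho)\subset\Phi(Q_{41})$. By (12) and Lemma 2(b),

$$g^*:=\sup_{B(z,\rho)}g\le\max_Yg+\eta\sup|g|.$$

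It remains to bound $g^*-g(z)$ from below. For $d>0$, let $G'=(g-g^*+d)_+$, so that $0\le G'\le d$ on $B(z,\rho)$. Test the differential inequality against $\chi^2G'$, where $\chi$ is a Euclidean cutoff from $B(z,\rho/2)$ to $B(z,\rho)$. This gives

$$\int\chi^2G'\,dz\le\int aG'^2|\nabla\chi|^2\,dz\le C\kappa d^2.$$

Thus $\int_{B(z,\rho/2)}G'^2\le C\kappa d^3$, and Lemma 2(b) gives $G'(z)\le C\kappa d^{3/2}/\rho$. For $d=c\rho^2/\kappa^2$ this is at most $d/2$. Hence $g^*\ge g(z)+d/2$. ∎

For a point $z$ and a probability vector $\pi$ on $Y$, write

$$\mathsf Dg=g(z)-\sum_{y\in Y}\pi_y\,g(y).$$

**Proposition 7 (Stencils).** *Let $F$ and $F_*$ be admissible, with $\operatorname{div}F_*\ge1$. Suppose that $u$ and $W$ have forcing $F$ and $F_*$ respectively and are bounded by $\Lambda$ on $Q_K$. For every $z$ in the core, there are a probability vector $\pi$ and a number $f_z$ such that*

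1. *$|\mathsf Dh|\le\eta\sup_{Q_K}|h|$ for every $a$-harmonic $h$ on the stack;*
2. *$|\mathsf Du-f_z|\le\eta$;*
3. *$\mathsf DW\ge c\,s^2\kappa^{-3}$.*

*They can be computed in $L^C$ operations without knowing $u$ or $W$. The required input consists of the values $P_j(t_i)$ and $P(z)$ for a basis of the unforced expansions and for one expansion with each of the two forcings.*

*Proof.* Let $h_1,\dots,h_{2p+2}$ be the potentials of an orthonormal basis of the unforced expansions. Let $g_F$ and $g_*$ be the potentials of the expansions of least norm with forcing $F$ and $F_*$. By Lemma 5, on $Q_k$,

$$u=g_F+\sum_l\alpha_lh_l+O(2^{-p/2}),\qquad W=g_*+\sum_l\alpha_l'h_l+O(2^{-p/2}),\tag{13}$$

with $|\alpha_l|,|\alpha_l'|\le\Lambda$. The same holds, without a forced term, for $a$-harmonic $h$ with $|h|\le1$. Also $h_l$, $g_F$ and $g_*$ are bounded by $\Lambda$ on $Q_k$.

Write the two constants in Lemma 6 as $2\tau=cs^2\kappa^{-3}$ and $\eta_0$. Apply that lemma to $g=-g_*+\sum\gamma_lh_l$, where $\|\gamma\|_1\le\eta_0^{-1/2}$. Its error term is at most $\Lambda\eta_0^{1/2}\le\tau$. So for each such $\gamma$, some $\pi$ satisfies $-\mathsf Dg\ge\tau$.

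The expression $-\mathsf Dg$ is affine in $\pi$ and in $\gamma$. By the minimax theorem, a single $\pi$ works for all $\gamma$, which means that

$$\mathsf Dg_*\ge\tau+\eta_0^{-1/2}\max_l|\mathsf Dh_l|.$$

Since $\mathsf Dg_*\le\Lambda$, the linear constraints $\mathsf Dg_*\ge\tau$ and $|\mathsf Dh_l|\le\Lambda\eta_0^{1/2}$ are feasible.

Relax these constraints by a factor of two and round their coefficients to $O(L^2)$ bits. A polynomial-time linear programming algorithm [11] then finds a probability vector with $\mathsf Dg_*\ge\tau/4$ and $|\mathsf Dh_l|\le\eta$. Put $f_z=\mathsf Dg_F$. The three claims follow from (13). ∎

## 4. The Algorithm

### 4.1. Preparing the Geometry

By Lemma 2(a), we can choose a power of two $R=2^{O(b)}$, with $R\ge2$, such that $|u|\le2^{-b-2}$ for $|z|\ge R$. Triangulate $[-4R,4R]^2$, using all edges of $\Gamma$ and adding only the four corners as vertices. This gives $O(n)$ closed triangles. From now on, *edge* means an edge of this triangulation.

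Since the vertices lie on a lattice, $n\le2^{Cb}$. For the same reason, there is a radius $\delta=2^{-Cb}\le\frac12$ such that the disks $B(v,\delta)$ about the vertices $v$ of $\Gamma$ are disjoint, and each meets only triangles having $v$ as a vertex. We now rotate the coordinates so that no edge is parallel to an axis.

Near a vertex $v$ of $\Gamma$ we use the conformal coordinates

$$\xi=\xi_v=\log\frac\delta{|z-v|},\qquad\theta=\arg(z-v).$$

For $\xi>0$, the conductivity is a function $a_v(\theta)$. Put

$$\omega_v=\Big(\int_0^{2\pi}a_v\int_0^{2\pi}a_v^{-1}\Big)^{1/2}\in[2\pi,2\pi\sqrt\kappa],\qquad X_v=2L\omega_v.$$

We divide the points $z$ of the plane into four classes:

- *far* points, with $|z|\ge R$;
- *corner* points, with $L<\xi_v\le X_v$ for some $v$;
- *tip* points, with $X_v<\xi_v\le\infty$ for some $v$;
- *ordinary* points, which are all the others.

For each $v$, fix a corner point $z_v$ with $\xi_v=X_v-1$.

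### 4.2. Placing Centers for Ordinary Points

Let $z$ be ordinary, and let $T(z)$ be a triangle containing it. Choose an edge of $T(z)$ nearest to $z$. No other edge of the triangulation is nearer. The segment from $z$ to a chosen endpoint of this edge is the *guide* of $z$, and it lies in $T(z)$.

We describe the case in which the guide has slope at most one in modulus. Otherwise, exchange the axes; the two orientations are processed separately. Let $s$ be a power of two. If the guide has length at least $2s$, let $z^s$ be its first point with abscissa in $s\mathbb Z$. Then $|z^s-z|\le\sqrt2\,s$.

The *arm* of $z^s$ is the vertical segment formed by $K$ consecutive cells of scale $s$ above $z^s$ and $K$ below it. We consider only $s\le s_{\max}$, the least power of two with $K^2s_{\max}>12R$. All constructions below then stay in $B(0,2R)$.

**Definition 3 (Clean center).** The point $\zeta=z^s$ is *clean* at scale $s$ if:

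1. the triangles containing an end of its arm have no vertex in $B(\zeta,K^2s)$;
2. every edge meeting the arm reaches both vertical lines at distance $K^2s$ from $\zeta$.

Call a triangle *relevant* if it meets the arm. Let $\mathcal E$ be the set of those edges of relevant triangles that meet $B(\zeta,10Ks)$.

**Lemma 8.** *Let $d\ge K^2s$, and suppose that no relevant triangle has a vertex in $B(\zeta,d)$. Then each edge in $\mathcal E$ has slope at most two in modulus. It extends, inside $B(\zeta,d)$, to both vertical lines at distance $d/4$ from $\zeta$.*

*Proof.* Suppose that $e'\in\mathcal E$, and let $e$ be the edge used to define the guide. Since $e$ is nearest to $z$, it meets $B(\zeta,20Ks)$. The triangle $T(z)$ is relevant, so neither edge has an endpoint in $B(\zeta,d)$. In particular, the guide makes an angle $O(1/K)$ with $e$.

If $e'\ne e$, their supporting lines cannot meet in $B(\zeta,d)$, since the edges would then cross. Their angle is therefore $O(Ks/d)=O(1/K)$. This proves the slope bound. The last claim follows from $\sqrt5\,(d/4+10Ks)<d$. ∎

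**Lemma 9.**

*(a) If $\zeta$ is not clean, some relevant triangle has a vertex in $B(\zeta,4K^2s)$.*

*(b) If $\zeta$ is clean, it is the center of a stack of scale $s$ that contains no vertex. Each leaf of this stack lies in a relevant triangle.*

*(c) If this stack meets $B(v,\delta)$, then $\xi_v$ varies by at most one on it.*

*Proof.* Part (a) follows from Lemma 8 with $d=4K^2s$.

For (b), note that the arm of a clean center contains no vertex. A relevant triangle containing neither end of the arm has two edges that cross the arm. Their endpoints include all three of its vertices. Hence Lemma 8 applies with $d=K^2s$.

Write each $e\in\mathcal E$ as a graph $\zeta+s(x,\tau_e+\beta_ex)$. These graphs are disjoint for $|x|\le K^2/4$, so

$$|\beta_e-\beta_{e'}|\le4K^{-2}|\tau_e-\tau_{e'}|.$$

Define $\beta$ by linear interpolation of the pairs $(\tau_e,\beta_e)$, extended by constants. If $\mathcal E$ is empty, take $\beta=0$. Take the cells from the arm.

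All leaves lie in $B(\zeta,4Ks)$. A leaf with $t=\tau_e$ lies in the relative interior of $e$. Any other leaf avoids all edges of relevant triangles, so it stays inside the triangle containing its midpoint. This proves (b).

In case (c), $v$ is a vertex of a relevant triangle. Thus $|\zeta-v|\ge K^2s$, while the stack lies in $B(\zeta,4Ks)$. ∎

Let $s(z)$ be the largest power of two $s\le s_{\max}$ for which $z^s$ is defined and clean. Ordinary points are at least $\delta e^{-L}$ from every vertex, so Lemma 9(a) gives $s(z)\ge\delta e^{-L}/(16K^2)$. Condition 1 of Definition 3 gives $s(z)<s_{\max}$. Only $O(L)$ scales can therefore occur.

For $s=s(z)$, the guide has length at least $K^2s-2s$. So $z^{2s}$ is defined, and it is *not* clean at scale $2s$. We call it the *key* of $z$.

**Association rule.** For each scale and vertical line, keep a sorted list of stored keys. Suppose that the key of $z$ is joined to a stored key of the same scale by a vertical segment with $w\le s$. Then assign $z$ to the stack of that key. Otherwise, create the stack centered at $z^s$, assign $z$ to it, and store the key. Only the two neighbors in the list need to be tested.

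**Lemma 10.** *Every ordinary point lies in the core of its assigned stack.*

*Proof.* The point is joined to the center by at most three segments. Two of them have length at most $3s$, and each lies in one triangle. The third is vertical and has $w\le s$. Follow this path from the center for as long as it remains in the stack.

Along a segment of the first kind, $x$ changes by at most $3$ and $t$ by at most $15$. The conductivity is constant on the $t$-interval traversed, so this interval contains at most 15 complete cells. Along the vertical segment, $dz_2=sJ\,dt$. Its $t$-interval thus has $w\le2$ and, by superadditivity, contains at most two complete cells. The whole path stays in $Q_{35}$. ∎

### 4.3. Placing Centers for Corner Points

In the coordinates $(\xi,\theta)$, the $a$-harmonic functions satisfy the same equation as before, with coefficient $a_v(\theta)$. Extend this coefficient periodically to $\theta\in\mathbb R$. Every center and scale then defines a stack with $\beta=0$.

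For a corner point $(\xi,\theta)$, choose the power of two $s$ with $4Ks\le\xi<8Ks$. Cut $[0,2\pi]$ successively into cells of scale $s$, the last possibly incomplete. Let $\theta_i$ be the left end of the piece containing $\theta$. Assign the point to the stack of scale $s$ with center $(s\lfloor\xi/s\rfloor,\theta_i)$.

The point lies in the core of this stack. Moreover,

$$s\ge L/(8K),\qquad\text{and}\qquad L/2<\xi_v\le2X_v\ \text{ throughout the stack}.\tag{14}$$

### 4.4. Formal Statement of the Algorithm

*Stage 1: Preprocess.* Construct the triangulation and the search trees of Lemma 14.

*Stage 2: Create stacks.* Put the targets and the points $z_v$ in a queue. Assign each ordinary or corner point in the queue to a stack. Whenever a new stack is created, append its check points to the queue. The *nodes* are the points $z_v$ and all check points. Their set $Z$ is finite by Lemma 13.

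*Stage 3: Form equations.* Give each node and each target $z$ an equation

$$\tilde u(z)=\sum_{y\in Z}\Pi_{zy}\,\tilde u(y)+f_z\tag{15}$$

as follows.

- For ordinary $z$, use Proposition 7 with the given $F$ and with $F_*=(z_1,0)$.
- For corner $z$, use Proposition 7 in the coordinates $(\xi,\theta)$, with zero in place of $F$ and with $F_*=(a_v(\theta)\xi,0)$. Here $f_z=0$.
- For a tip point at $v$, use $\tilde u(z)=\tilde u(z_v)$.
- For far $z$, use $\tilde u(z)=0$.

*Stage 4: Solve.* Solve the node equations $(I-\Pi)\tilde u=f$ to accuracy $2^{-b-2}$ in the maximum norm.

*Stage 5: Evaluate.* Apply (15) at the targets.

### 4.5. Accuracy of the Computed Potential

In this section, $\Theta$ denotes a bound of the form $(L2^b)^C$. By taking $C_*$ large, we can make $\Theta e^{-L/2}$ smaller than $2^{-b-2}$ for each of the finitely many constants $C$ that occur.

**Lemma 11 (Behavior at a vertex).** *Let $g$ have forcing $G$ in $B(v,\delta)$, with $|g|,|G|\le\Theta$. On the disk $\xi_v>L/2$, the function $g$ differs by at most $\Theta e^{-L/2}$ from an $a$-harmonic function $h$ with $|h|\le\Theta$. The oscillation of $g$ on $\xi_v\ge X_v-1$ is at most $\Theta e^{-L/2}$.*

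*Proof.* Let $h$ be the $a$-harmonic function with the boundary values of $g$ on $\xi_v=L/2$. The first claim follows from Lemma 2(a) and the maximum principle.

Let $E(\xi)=\int_{\xi_v>\xi}a|\nabla h|^2$. Caccioppoli's inequality gives $E(L)\le\Theta$. On almost every circle, the total flux vanishes and

$$\int a_v\,(h-h(\xi,0))^2\,d\theta\le\omega_v^2\int a_vh_\theta^2\,d\theta.$$

Consequently,

$$E(\xi)=-\int a_v\,(h-h(\xi,0))\,h_\xi\,d\theta\le-\tfrac12\omega_vE'(\xi).$$

Since $X_v-2-L\ge L\omega_v$, we obtain $E(X_v-2)\le\Theta e^{-2L}$. Now apply Lemma 2(c). ∎

**Theorem 12.** *For every $b$-bit problem, the stencils in Stage 3 exist. The node matrix $\Pi$ is nonnegative, has spectral radius less than one, and satisfies $\|(I-\Pi)^{-1}\|_\infty\le\Lambda$. The output of the algorithm has error at most $2^{-b}$ at every target.*

*Proof.* We construct a function that decreases on average under every stencil, and compare the error with it.

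*Construction of the barrier.* The field $H_v=a_v(\theta)(z-v)/|z-v|^2$ is divergence-free on $\mathbb R^2\setminus\{v\}$. In $B(v,\delta)$ it equals $-a\nabla\xi_v$. Put $\lambda=2+4\max_vX_v$, and let $g\in H_0^1(B(0,3R))$ have forcing

$$G=(z_1,0)+\lambda\sum_vH_v\mathbf 1_{|z-v|>\delta}.$$

By Lemma 2(a), $|G|,|g|\le\Theta$. Define

$$W_0=g+\lambda\sum_v(\xi_v)_+,\qquad q_v=\big((\xi_v-L/2)_+\big)^2,\qquad W=W_0-\sum_vq_v.$$

Then $a\nabla W_0+(z_1,0)=a\nabla g+G-\lambda\sum_vH_v$. So $W_0$ has forcing $(z_1,0)$ away from the vertices.

Each stack of Section 4.2 contains an ordinary point. By Lemma 9(c), $\xi_v\le L+1$ throughout that stack for every $v$. Proposition 7 therefore applies there, with the functions $u$ and $W_0$. On the stacks of Section 4.3 it applies with the functions $0$ and $-\xi^2/2$. Together with (14), the bound on $\xi_v$ also shows that $|W|\le\Theta$ on $Z$.

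*Ordinary rows.* Proposition 7 gives $\mathsf DW_0\ge cs^2\kappa^{-3}\ge1/\Lambda$. If $q_v(z)=0$, then $\mathsf Dq_v\le0$.

If $q_v(z)>0$, which happens for at most one $v$, Lemma 9(c) places the stack inside $B(v,\delta)$. There $\xi_v$ is $a$-harmonic, so $|\mathsf D\xi_v|\le\eta$. Since $q_v$ is a convex function of $\xi_v$, we get $\mathsf Dq_v\le L|\mathsf D\xi_v|\le\eta$. In all cases, $\mathsf DW\ge1/\Lambda$.

*Corner rows.* On the stack, $W=g+(\lambda+L)\xi-\xi^2-L^2/4$. Lemma 11, Proposition 7 and (14) give

$$\mathsf DW\ge cs^2\kappa^{-3}-\Theta e^{-L/2}\ge1/\Theta.$$

*Tip rows.* The function $\lambda\xi-(\xi-L/2)^2$ has derivative at least two for $\xi\le2X_v$. By Lemma 11, $W(z)-W(z_v)\ge1$.

*Stability.* Add a constant to $W$ so that $1\le W\le\Theta$ on $Z$. The far rows of $\Pi$ vanish, and all other rows sum to one. We have thus shown that

$$(I-\Pi)W\ge\begin{cases}1/\Lambda&\text{at ordinary nodes},\\1/\Theta&\text{at all other nodes}.\end{cases}\tag{16}$$

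In particular, $\Pi W\le(1-1/\Lambda)W$. Hence $\Pi$ has spectral radius less than one, and $(I-\Pi)^{-1}=\sum_j\Pi^j$ is nonnegative with norm at most $\Lambda$.

*Error.* Let $r=(I-\Pi)u-f$ be the residual of the exact solution. It satisfies the following bounds:

- $|r|\le\eta$ at ordinary points, by Proposition 7;
- $|r|\le\Theta e^{-L/2}$ at corner and tip points, by Lemma 11 and Proposition 7;
- $|r|\le2^{-b-2}$ at far points, by the choice of $R$.

The vector $(I-\Pi)\mathbf 1$ is the indicator of the far nodes. With (16), this gives

$$|r|\le(I-\Pi)\big(\Theta e^{-L/2}W+2^{-b-2}\mathbf 1\big).$$

Apply the nonnegative inverse. The exact solution of the node equations then differs from $u$ by at most $\Theta e^{-L/2}+2^{-b-2}$.

At a target that is not far, (15) averages the node errors and adds a residual of at most $\Theta e^{-L/2}$. At a far target, the error is at most $2^{-b-2}$. Each of the three terms in (3) is therefore at most $2^{-b-2}$. ∎

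### 4.6. Complexity

The next lemma takes the place of an assumption on crowding. It counts triangle corners that are within a few cells of a center, and so does not depend on how many edges are nearby in the Euclidean sense.

**Lemma 13 (Number of stacks).** *Stage 2 creates $O(nK^4L)$ stacks.*

*Proof.* Consider first the stacks of Section 4.2, and fix an orientation and a scale $s$. A stored key $y$ is not clean at scale $2s$. By Lemma 9(a), its arm at that scale meets a triangle $T$ with a vertex $v\in B(y,8K^2s)$. Charge $y$ to the triple $(T,v,\ell)$, where $\ell$ is the vertical line through $y$.

There are $O(n)$ pairs $(T,v)$. Each has $O(K^2)$ possible lines, since the abscissa of $\ell$ belongs to $2s\mathbb Z$.

Fix one triple. The arm of every key charged to it meets the segment

$$\sigma=T\cap\ell\cap\overline{B(v,9K^2s)}.$$

All these keys thus lie in the segment obtained by extending $\sigma$ by $K$ cells of scale $2s$ at each end.

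The conductivity is constant on $\sigma$, so $\sigma$ splits into $O(K^2)$ pieces with $w\le s$. By superadditivity, each added cell splits into two such pieces. The association rule permits at most one stored key in each piece. Hence each triple receives $O(K^2)$ charges. Summing over the $O(L)$ scales gives $O(nK^4L)$.

For the stacks of Section 4.3, fix $v$ and $s$. A complete angular cell either contains the direction of an edge in its interior or has length $s$. By (14), there are at most $\deg v+O(K)$ pieces. There are $O(K)$ choices of $\lfloor\xi/s\rfloor$ and $O(L)$ scales. These stacks therefore number $O(nK^2L)$. ∎

A stack may cross $\Omega(n)$ edges, so its expansions must be computed without listing them.

**Lemma 14 (Cost of one equation).** *After $O(nL^C)$ operations of preprocessing, a point can be assigned to a stack, and its equation formed, in $O(L^C)$ operations.*

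*Proof.* Fix one of the forcings $0$, $F$, $F_*$. For a triangle $T$, consider the pairs $(u,\psi)$ of polynomials in $z$, of total degree at most $p$, that satisfy (5) with the data of $T$.

Such a pair is determined by its restriction to any nonvertical line, and every pair of polynomials of degree at most $p$ on that line occurs. To see this, use (6) with constant $\beta$ and solve successively for the Taylor coefficients in $t$. The coefficient of $t^l$ has degree at most $p-l$ in $x$.

Matching restrictions across an interior edge thus defines an invertible affine *transfer map* between two spaces of dimension $2p+2$. This map depends only on the edge and its two triangles. By uniqueness for (8), an expansion agrees on each layer with one of these polynomial pairs. Its values and leaf coefficients are consequently obtained by composing transfer maps along a vertical segment that starts on the central leaf.

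Sweep a vertical line across the triangulation, keeping the edges it meets in a balanced search tree. Retain every version of the tree by path copying [16]. At each tree node, store the following data for the consecutive edges of its subtree:

- their number;
- the largest left abscissa and the smallest right abscissa of their endpoints;
- the integrals of $a$ and $a^{-1}$ between the first and last edges, which are affine functions of the sweep position;
- the compositions of their transfer maps for the three forcings.

The data at a node are computed from those of its children in $p^C$ operations, and the sweep creates $O(n\log n)$ nodes. Repeat the construction with the axes exchanged.

The edges meeting an axis-parallel segment split into $O(\log n)$ subtrees and single edges. If the segment lies on a line through a vertex, we query the versions on both sides. This provides point location, the value of $w$, the cleanliness test and the composed transfer maps.

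The end of a cell is found by a binary search followed by a quadratic equation. The set $\mathcal E$ consists of the edges meeting the arm and $O(1)$ edges of the triangles at its ends. Each $\beta(t_i)$ is therefore found by searching for its two neighbors. There are $O(L)$ scales to test and $O(K)$ cells per arm, so all the input to Proposition 7 is available in $L^C$ operations.

At a vertex, use the same data in a static tree over the incident edges, in the coordinates $(\xi,\theta)$. Since $s\le X_v/(4K)\le\omega_v$, a cell makes at most one turn. An arm thus requires $O(K)$ queries, composed with translations of $\theta$ by $2\pi$. The angular cuts are precomputed, and their number was bounded in Lemma 13. ∎

For Stage 4 we use the following published result. It is [1, Theorem 2], with its solver for diagonally dominant systems supplied by [7].

> Let $\Pi$ be a nonnegative $N\times N$ matrix with $N'$ nonzero entries and spectral radius less than one. Suppose that the $1$- and $\infty$-norms of $(I-\Pi)^{-1}$ are at most a given number $S\ge2$. Then a vector $\tilde u$ with $\|(I-\Pi)\tilde u-f\|_2\le\varepsilon\|f\|_2$ can be computed, with probability at least $\frac12$, in $O((N+N')\log^C(NS/\varepsilon))$ operations.

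**Theorem 15 (Main result).** *There is an absolute constant $C$ with the following property. For every $b$-bit problem with $n$ edges and any $n_T$ targets in $\mathbb R^2$, the algorithm returns the values of $u$ at the targets with error at most $2^{-b}$. Its expected cost is*

$$O\big((n+n_T)\,b^C\big)$$

*exact real operations.*

*Proof.* The triangulation and the choice of rotation cost $O(n\log n)$. Each stack has $O(k^2p)$ check points. By Lemma 13, the node system has $O(nL^C)$ rows and nonzero entries. By Lemma 14, Stages 1, 2, 3 and 5 cost $O((n+n_T)L^C)$.

Theorem 12 gives $\|(I-\Pi)^{-1}\|_\infty\le\Lambda$. The $1$-norm is larger by at most a factor $|Z|\le\Lambda$, and $\|f\|_2\le\Lambda$. A relative residual of $1/\Lambda$ therefore suffices in Stage 4. Run the quoted solver until the computed residual meets this tolerance. The expected cost is $O(nL^C)$.

Finally, $L=C_*b$, and the error bound is that of Theorem 12. ∎

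## 5. The Exterior Neumann Problem

The cost depends only on the logarithm of the contrast, so we can afford to approximate an insulating boundary by a very large contrast. This gives the polygonal version of the model problem in [20].

**Corollary 16.** *Let $\Omega$ be the exterior of finitely many disjoint closed simple polygons, with $n$ edges in total and vertices in $[-\frac12,\frac12]^2\cap2^{-b}\mathbb Z^2$. Let $g$ be constant on each edge, with $|g|\le1$ and $\int_{\partial\Omega}g=0$. Let $u_N$ be the finite-energy harmonic function in $\Omega$ with normal derivative $g$ that vanishes at infinity. Its values at $n_T$ points of $\Omega$, each at least $2^{-b}$ from $\partial\Omega$, can be computed with error $2^{-b}$ in $O((n+n_T)b^C)$ expected operations.*

*Proof.* Triangulate $\Omega\cap[-1,1]^2$ without adding vertices. Route the boundary fluxes along a spanning tree of the dual graph, so that each triangle has zero net flux. This defines a piecewise constant field $F$, supported in these triangles and bounded by $2^{Cb}$. It satisfies $\operatorname{div}F=0$ in $\Omega$ and $F\cdot\hat n=-g$ on $\partial\Omega$. Hence

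$$\int_\Omega(\nabla u_N+F)\cdot\nabla\varphi=0\tag{17}$$

for all finite-energy $\varphi$, and $\|\nabla u_N\|_{L^2(\Omega)}\le2^{Cb}$.

The domain $\Omega'=\Omega\cap(-4,4)^2$ has a triangulation whose sides and angles are at least $2^{-Cb}$. Chaining across its triangles bounds its Poincaré constant by $2^{Cb}$. A function that is harmonic in $\Omega$ and vanishes at infinity has mean zero on $2<|z|<3$. Every such function $\varphi$ thus satisfies

$$\|\varphi\|_{L^2(\Omega')}\le2^{Cb}\|\nabla\varphi\|_{L^2(\Omega)}.\tag{18}$$

Cover $\partial\Omega$ by disks of radius at least $2^{-Cb}$ in which $\Omega$ is a half-disk or a sector. In each sector, both the opening angle and its complement in $2\pi$ are at least $2^{-Cb}$. Reflect $u_N$ in each disk, rescaling the angle in the sectors, and combine the results with a partition of unity. By (18), this extends $u_N$ into the polygons with energy at most $2^{Cb}$.

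Let $u$ solve (1) with $a=\kappa'$ on $\Omega$, $a=1$ elsewhere, and forcing $\kappa'F$. By (17), $u$ minimizes

$$\kappa'\int_\Omega|\nabla(u-u_N)|^2+\int_{\mathbb R^2\setminus\Omega}|\nabla u|^2.$$

Comparison with the extension gives $\|\nabla(u-u_N)\|_{L^2(\Omega)}\le2^{Cb}/\sqrt{\kappa'}$. By (18), the mean value property, and the maximum principle outside $B(0,3)$, a bound of the same form holds for $|u-u_N|$ at the targets.

Choose $\kappa'=2^{O(b)}$ so that this bound is at most $2^{-b-1}$. Then apply Theorem 15 with a sufficiently large constant multiple of $b$. ∎

## 6. Conclusions and Future Work

For scalar, piecewise constant conductivities on polygonal subdivisions of the plane, the complete solve has a cost that is linear in the number of edges and targets, up to a polynomial in the number of bits. This holds even when an edgewise polynomial representation of the solution has quadratic size. The starting point is the view, taken in [20], that an expansion occupies a region subject to a geometric admissibility rule. Here the region may cross the interfaces, and the rule measures its distance to the vertices by (4).

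Three questions remain. First, curved interfaces are not covered: their transfer maps do not preserve polynomials, so the search trees would have to store approximations. Second, we have not bounded the working precision needed to compose the transfer maps. Third, the parameters $k$, $p$ and $K$ were chosen to keep the proofs short, and a practical solver would need much smaller ones.
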